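# The Exact Cost of a Relative Stopping Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the optimality gap in terms of the Karush–Kuhn–Tucker error, the projected duality gap or the smoothed duality gap contain regularity constants that are rarely available. A relative criterion, which compares each residual with the size of the iterate, contains none. We determine how many products with the constraint matrix a deterministic algorithm needs to meet such a criterion. For convex problems under affine equality constraints whose $\varepsilon$-perturbations all have a saddle point of norm at most $R$, the answer is $\Theta(\varepsilon^{-1}\log\log R)$. It is the same for a weak test built on the smoothed gap and for a strong test that asks for the exact solution of a nearby problem. For linear and conic programs, with no regularity assumption and with infeasibility certificates allowed, the answer is $\Theta(\varepsilon^{-1}\log\log(1/\varepsilon))$. The main result is the lower bound, which rules out the rate $O(1/\varepsilon)$ even for linear programming.

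**Keywords:** Convex optimization · Stopping criteria · Smoothed duality gap · Backward error · Oracle complexity

## 1 Introduction

How much work must a solver do before it is entitled to stop? We study this question for

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad Ax=b, \tag{P}$$

where $f$ is proper, lower semi-continuous and convex. The Lagrangian is $\mathcal L(x,y)=f(x)+\langle Ax-b,y\rangle$.

Walwil and Fercoq [1] compare three computable criteria for (P): the KKT error, the projected duality gap, and the smoothed duality gap of [2, 3]. They bound the optimality gap by each, given a constant of metric sub-regularity or of quadratic error bound. These constants are hard to obtain, and their quadratic programming experiment sets them to $10^{-8}$ by hand.

Numerical linear algebra avoids such constants by dividing the residual by the size of the iterate. A small quotient shows that the iterate solves a nearby problem exactly [4]. The cost of this *backward error* test for linear systems was found only recently. Dereziński, Nakatsukasa and Rebrova [5] meet it with $O(\varepsilon^{-1}\log\kappa)$ matrix-vector products, where $\kappa$ is the condition number, or with $O(\varepsilon^{-1}\log n)$ products by randomization. Dereziński, Mahoney, Meyer and Musco [6] prove the first bound optimal for deterministic methods that must return a solution.

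Optimization adds a second difficulty. There are two residuals and two scales, $\|x\|$ and $\|y\|$, and the ratio of the step sizes has to match the ratio of the scales. Solvers tune this *primal weight* heuristically [7, 8, 9]. We show that the search has an unavoidable cost, whatever the method. The weight is described by about $\log\log R$ bits, and in the worst case each bit costs as much as a complete solve.

The classical matrix-vector lower bounds [10, 11], like those of [6], rest on the length of a Krylov sequence. That cannot give our result, since sequences of length $O(1/\varepsilon)$ suffice once the weight is known. A fixed direct sum of hard instances does not help either, because one product advances every summand. We construct a resisting oracle under which the progress of one product has to be shared among all the scales.

### 1.1 Contributions and paper organization

1. Section 2 collects background.
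2. Section 3 defines and compares the relative measures, and states Theorems 1 and 2.
3. Section 4 constructs the resisting oracle and proves the lower bounds.
4. Section 5 gives a matching algorithm. Two computations are left to the appendix.

The algorithm combines three existing ideas: the anchored extragradient method [12, 13], bisection on a step size as in Carmon and Hinder [14], and homogenization [15, 16]. A doubly logarithmic price of adaptivity is also known in stochastic optimization [17], where it is caused by noise. Our oracle is exact.

### 1.2 Notations

The spaces $\mathcal X,\mathcal Y$ are Euclidean, and matrix norms are spectral unless marked $\|\cdot\|_F$. For $z=(x,y)$ we write

$$X=1+\|x\|,\qquad Y=1+\|y\|.$$

We assume $\|A\|\le1$. This and the two constants $1$ above only fix units. The conjugate of $f$ is $f^*$, and $\imath_C$ is the indicator of $C$. The vector $s_{\le d}$ keeps the coordinates of $s$ with index at most $d$, and $s_{\ge d}$, $s_{>d}$ are defined likewise.

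A *product* is an evaluation of $Ax$ or $A^Ty$. An *algorithm* is deterministic, knows all the data except $A$, and accesses $A$ through adaptively chosen products. Only products are counted, arithmetic is exact, and the dimensions are unrestricted. There is no linear span assumption.

## 2 Background

Put $F(z)=f(x)+\langle b,y\rangle$ and $Mz=(A^Ty,-Ax)$. The saddle points of $\mathcal L$ are the zeros of the maximal monotone operator

$$T(z)=\partial F(z)+Mz=(\partial f(x)+A^Ty)\times\{b-Ax\}.$$

If $r=(r_x,r_y)\in T(z)$ comes from $a\in\partial f(x)$, then

$$\langle r,z\rangle=\langle a,x\rangle+\langle b,y\rangle=f(x)+f^*(a)+\langle b,y\rangle. \tag{1}$$

For $\beta\in(0,\infty)^2$, the self-centered smoothed gap [1, 3] is

$$\mathcal G_\beta(z)=\sup_{x',y'}\ \mathcal L(x,y')-\mathcal L(x',y)-\tfrac{\beta_x}2\|x'-x\|^2-\tfrac{\beta_y}2\|y'-y\|^2 .$$

We need the analysis of [12, 13] in a form that tolerates small violations of monotonicity.

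**Lemma 1 (Anchored iteration).** *Let $u\in\mathcal X\times\mathcal Y$ and $\nu\ge0$. Set $z_0=u$ and $r_0=0$. Suppose that, for $j\ge0$,*

$$\bar z_j=\frac{u+jz_j}{j+1},\qquad v_j=\bar z_j-\frac12M\Big(\bar z_j-\frac{j\,r_j}{2(j+1)}\Big),$$

$$z_{j+1}+\tfrac12g_{j+1}=v_j,\qquad r_{j+1}=g_{j+1}+Mz_{j+1},$$

*and that $\langle g_{j+1}-g_j,z_{j+1}-z_j\rangle\ge-\nu$ for $j\ge1$. Then, for $j\ge1$,*

$$\frac j4\|r_j\|^2+\langle r_j,z_j-u\rangle\le\frac{\nu j^2}3,\qquad \|z_j-u\|\le\frac32\max_{i\le j}\,i\|r_i\|. \tag{2}$$

*Proof.* See Appendix A. Each iteration uses four products. ∎

## 3 Optimality measures

### 3.1 Relative smoothed gap

The experiments of [1] select the most favourable $\beta$ at each iterate. We build this choice into the measure.

**Definition 1.** The *relative smoothed gap* is

$$\mathcal S(z)=\frac1{XY}\inf_{\beta}\Big(\mathcal G_\beta(z)+\frac{\beta_x}2X^2+\frac{\beta_y}2Y^2\Big).$$

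It is a two-radius relative of the normalized duality gap of [18]. Write $\mathrm{FY}(x,a)=f(x)+f^*(a)-\langle a,x\rangle\ge0$ for the Fenchel–Young gap.

**Proposition 1.** *For every $z$,*

$$\mathcal S(z)=\inf_a\Big(\frac{\mathrm{FY}(x,a)}{XY}+\frac{\|a+A^Ty\|}Y\Big)+\frac{\|Ax-b\|}X. \tag{3}$$

*Proof.* Maximizing over $y'$, and applying Fenchel duality to the maximization over $x'$, gives

$$\mathcal G_\beta(z)=\inf_a\Big(\mathrm{FY}(x,a)+\frac{\|a+A^Ty\|^2}{2\beta_x}\Big)+\frac{\|Ax-b\|^2}{2\beta_y}.$$

Now apply $\inf_{\beta>0}\big(t^2/(2\beta)+\beta X^2/2\big)=tX$ for $t\ge0$, and the same identity with $Y$. ∎

Taking $a\in\partial f(x)$ shows that $\mathcal S$ is at most the *relative KKT error*

$$\frac{\operatorname{dist}(0,\partial f(x)+A^Ty)}Y+\frac{\|Ax-b\|}X.$$

Moreover, for every $a$,

$$\mathcal S(z)\le\frac{|f(x)+f^*(a)+\langle b,y\rangle|}{XY}+\frac{2\|a+A^Ty\|}Y+\frac{2\|Ax-b\|}X .$$

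The three numerators are the terms of the projected duality gap. Hence a lower bound on the cost of making $\mathcal S$ small applies to the relative forms of all three criteria of [1].

### 3.2 Backward solutions

**Definition 2.** An *$\varepsilon$-neighbour* of (P) has data $(f+\langle\Delta c,\cdot\rangle,\,A+\Delta A,\,b+\Delta b)$ with $\|\Delta A\|,\|\Delta b\|,\|\Delta c\|\le\varepsilon$. Its operator is

$$T'(z)=T(z)+(\Delta c+\Delta A^Ty,\ \Delta b-\Delta Ax). \tag{4}$$

- A *backward $\varepsilon$-solution* is a saddle point of an $\varepsilon$-neighbour.
- The problem is *$(\varepsilon,R)$-well-posed* if every $\varepsilon$-neighbour has a saddle point of norm at most $R$.
- An *$(\varepsilon,R)$-cut* consists of an $\varepsilon$-neighbour, a point $z$ and a vector $r'\in T'(z)$ with $\langle r',z\rangle<-R\|r'\|$. This forces $\|z\|>R$.

By (4), a backward $\varepsilon$-solution has some $r\in T(z)$ with $\|r_x\|\le\varepsilon Y$ and $\|r_y\|\le\varepsilon X$. Its relative KKT error and its relative smoothed gap are therefore at most $2\varepsilon$.

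**Lemma 2.** *A problem is $(\varepsilon,R)$-well-posed if and only if it has no $(\varepsilon,R)$-cut.*

*Proof.* Given a cut, every zero $z'$ of $T'$ satisfies $\langle r',z'\rangle\le\langle r',z\rangle<-R\|r'\|$ by monotonicity, so $\|z'\|>R$.

Conversely, fix a neighbour. For $\lambda>0$, Minty's theorem gives $z_\lambda$ with $-\lambda z_\lambda\in T'(z_\lambda)$. If there is no cut, then $\|z_\lambda\|\le R$. Any cluster point as $\lambda\to0$ is a zero of $T'$. ∎

The next lemma turns residuals into perturbations, following the constructions of [4, 19].

**Lemma 3.** *Let $\rho=(\rho_x,\rho_y)$ satisfy $\|\rho_x\|\le\delta Y$ and $\|\rho_y\|\le\delta X$. Assume that $\min(\|x\|,\|y\|)\le1$ or $|\langle\rho,z\rangle|\le\delta(\|x\|+\|y\|)$. Then an explicit $5\delta$-neighbour has $T'(z)=T(z)-\rho$.*

*Proof.* See Appendix B. ∎

### 3.3 Main results

Below, $c_0,C_0,\varepsilon_0,R_0>0$ are absolute constants, $0<\varepsilon\le\varepsilon_0$, and $R\ge R_0$.

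**Theorem 1.**

*(a) An algorithm that returns $z$ with $\mathcal S(z)\le\varepsilon$ on every $(\varepsilon,R)$-well-posed problem makes at least $c_0\,\varepsilon^{-1}\log\log R$ products on one of them.*

*(b) There is an algorithm that, on every problem (P), makes at most $C_0\,\varepsilon^{-1}\log\log R$ products and returns a backward $\varepsilon$-solution or an $(\varepsilon,R)$-cut.*

On well-posed problems, the relative smoothed gap, the relative KKT error and the backward error thus all have complexity $\Theta(\varepsilon^{-1}\log\log R)$. In particular, no bound in terms of $\varepsilon$ alone exists for general $f$.

A *conic program* has $f=\langle c,\cdot\rangle+\imath_K$, where $K$ is a closed convex cone with dual cone $K^*$ and $\|b\|,\|c\|\le1$. To *settle it within $\varepsilon$* is to return one of the following for some $\varepsilon$-neighbour $(A',b',c')$:

- a saddle point;
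- a primal ray, that is, $x\in K$ with $A'x=0$ and $\langle c',x\rangle<0$;
- a dual ray, that is, $y$ with $A'^Ty\in K^*$ and $\langle b',y\rangle<0$.

The rays are the Farkas certificates of dual and primal infeasibility.

**Theorem 2.**

*(a) Settling every linear program within $\varepsilon$ requires $c_0\,\varepsilon^{-1}\log\log(1/\varepsilon)$ products in the worst case. Here $K$ is a product of lines and half-lines.*

*(b) Every conic program can be settled within $\varepsilon$ with $C_0\,\varepsilon^{-1}\log\log(1/\varepsilon)$ products.*

## 4 Lower bounds

### 4.1 A resisting oracle

Let $k,q\ge1$ be integers, and put $N=8^q$, $m=N+2kq$ and $n=m+N$. We identify $\mathbb R^N$ with the span of the first $N$ basis vectors $e_1,\dots,e_N$ of $\mathbb R^n$. For $x\in\mathbb R^n$, the letter $s$ denotes its component in $\mathbb R^N$.

**Proposition 2.** *For every algorithm making at most $kq$ products with an $m\times n$ matrix, there are a matrix $B$ with $\|B\|\le2$ and an index $d\in\{1,\dots,N\}$ with the following properties.*

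*(i) Every $x$ that the algorithm multiplies by $B$ satisfies*

$$\|s_{\ge d}\|\le3\sqrt k\,\|Bx\|,\qquad \|x\|\le3\sqrt k\,\|s\|+3k\|Bx\|. \tag{5}$$

*(ii) All $y\in\mathbb R^m$ and $\lambda\in\mathbb R^N$ satisfy*

$$\|\lambda_{\le d}\|\le3\sqrt k\,\|B^Ty+\lambda\|,\qquad \|y\|\le3\sqrt k\,\|\lambda\|+12k\|B^Ty+\lambda\|. \tag{6}$$

The index $d$ is included on both sides. The constraint $Bx=0$ leaves $s_d$ free, so it provides no multiplier for that coordinate. Yet the algorithm never finds a nearly feasible point that uses it.

*Proof.* **Construction.** We build $B$ while answering the queries. To *add the row $\psi$* means to add $o\psi^T$ to $B$, where $o\in\mathbb R^m$ is a unit vector orthogonal to all earlier vectors $o$. We maintain:

- a subspace $H\subset\mathbb R^n$, initially $\mathbb R^N$;
- a linear isometry $\Phi:\mathbb R^N\to H$, initially the inclusion;
- an interval of indices $I$, initially $\{1,\dots,N\}$.

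Call $\Phi(\mathbb R^I)$ the *frontier*. A *fresh* vector is a unit vector orthogonal to $H$, and it is adjoined to $H$ when used. A *trivial row* is a row equal to a fresh vector.

On a query $B^Ty$, suppose $y$ has a nonzero component orthogonal to the earlier vectors $o$. Then add a trivial row whose $o$ is that component, normalized.

On a query $Bx$, do two things.

1. If $x$ has a nonzero component orthogonal to $H$, normalize it and add it as a trivial row.
2. If the projection of $\Phi^Tx$ onto $\mathbb R^I$ is nonzero, let $v$ be its normalization. Take a fresh vector $g$, add the *link* row $g-\Phi v$, and replace $\Phi$ by $\Phi+(g-\Phi v)v^T$.

Every query is then answered with the current $B$.

Pad the run with zero queries to obtain $q$ phases of $k$ queries. At the end of each phase, split $I$ into eight equal intervals and keep one of them, chosen by the rule below. For each discarded index $j$ to the right of the kept interval, add the *ground* row $\Phi e_j$. Once $j$ is discarded, $\Phi e_j$ never changes again.

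After $q$ phases, $I=\{d\}$ for some $d$. At most $2kq+N=m$ rows have been added. Add trivial rows until the vectors $o$ form a basis of $\mathbb R^m$. Each row uses at most one fresh vector, so $n=m+N$ dimensions suffice.

**Consistency.** Once a query $y$ has been processed, it lies in the span of the current vectors $o$, so later rows do not change $B^Ty$. Once a query $x$ has been processed, it lies in $H$ and is orthogonal to the frontier. All later rows and frontiers lie in the sum of that frontier and that $H^\perp$, so they are orthogonal to $x$. Hence the final $B$ agrees with every answer. Also $x\perp\Phi e_d$ for the final $\Phi$.

**Choice of the interval.** Let $I_p$ be the interval during phase $p$, and let $P_J$ project onto $\mathbb R^J$. Let the columns of $V_p$ be the vectors $v$ of phase $p$. They lie in $\mathbb R^{I_p}$, and $\|V_p\|_F^2\le k$. We maintain

$$\ell_p:=\sum_{i<p}4^{p-i}\|P_{I_p}V_i\|_F^2\le k .$$

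This is possible because $\ell_1=0$ and the eight candidate values of $\ell_{p+1}$ sum to $4(\ell_p+\|V_p\|_F^2)\le8k$. Consequently

$$\|V_p^TV_i\|\le\|V_p\|\,\|P_{I_p}V_i\|\le2^{-(p-i)}k\qquad(i<p).$$

Let $V=[V_1\ \cdots\ V_q]$, and let $L$ be the lower triangular part of $V^TV$, including its unit diagonal. The diagonal blocks of $L$ have Frobenius norm at most $k$. Summing over the block diagonals, and using $V^TV\preceq L+L^T$, we get

$$\|L\|\le2k,\qquad\|V\|\le2\sqrt k. \tag{7}$$

These bounds do not depend on the number of phases.

**Structure of $B$.** Number the links $t=1,2,\dots$, with data $v_t,g_t$, and let $\Phi_t$ be the isometry after link $t$. We have an orthogonal decomposition $H=H_0\oplus H_1$. Here $H_0$ is spanned by the trivial rows, and $H_1$ has the orthonormal basis formed by the $e_j$ and the $g_t$.

By induction on the links, the vectors $\Phi_{t-1}v_t$ and the final vectors $\Phi e_j$ form a second orthonormal basis of $H_1$. So $B$ is a sum of two partial isometries, and $\|B\|\le2$.

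Take $x\in H$, with component $x_0$ in $H_0$, and put $\rho_t=\langle x,g_t-\Phi_{t-1}v_t\rangle$. Then $\Phi_t^Tx=\Phi_{t-1}^Tx+\rho_tv_t$ and $g_t=\Phi_tv_t$. Therefore

$$\Phi^Tx=s+V\rho,\qquad(\langle x,g_t\rangle)_t=V^Ts+L\rho .$$

Since $L$ is invertible, $(x_0,s,\rho)$ are free coordinates on $H$. In the basis of the vectors $o$,

$$Bx=\big(x_0,\ \rho,\ (s+V\rho)_{>d}\big).$$

**The inequalities.** By (7),

$$\|x\|\le\|x_0\|+(1+2\sqrt k)\|s\|+2k\|\rho\|.$$

This gives the second inequality of (5) for every $x\in H$. A queried $x$ also has $(s+V\rho)_d=0$. Hence $\|s_{\ge d}\|\le\|Bx\|+\|V\rho\|$, which gives the first.

For (6), we use $\langle B^Ty+\lambda,x\rangle=\langle y,Bx\rangle+\langle\lambda,s\rangle$ with two choices of $x\in H$.

First take $(x_0,s,\rho)=(0,\lambda_{\le d},0)$. Then $Bx=0$ and $\|x\|\le3\sqrt k\|\lambda_{\le d}\|$, which gives the first inequality.

Next solve $Bx=y$ with $s_{\le d}=0$. Then $\|s\|\le3\sqrt k\|y\|$, and so $\|x\|\le12k\|y\|$. This gives the second. ∎

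### 4.2 Two estimates

From now on in this section,

$$\eta_0=3\varepsilon,\qquad\eta=8\eta_0,\qquad k=\Big\lfloor\frac1{200\eta}\Big\rfloor.$$

Thus $k\eta\le1/200$, and $k\ge1/(9600\varepsilon)$ for small $\varepsilon$. Define increasing targets and decreasing weights

$$h_j=\frac{2^j}{\sqrt k},\qquad\gamma_j=\frac{2^{N+1-j}}{\sqrt k}\qquad(1\le j\le N),$$

and the box $\Lambda=\{\lambda\in\mathbb R^N:|\lambda_j|\le\gamma_j\text{ for all }j\}$. Both hard instances are forms of the weighted basis pursuit problem

$$\min_x\ \sum_{j=1}^N\gamma_j|s_j-h_j|\quad\text{subject to}\quad Bx=0, \tag{8}$$

with $B$ and $d$ from Proposition 2.

**Lemma 4.** *If $\lambda\in\Lambda$ and $\|B^Ty+\lambda\|\le\eta Y$, then $Y\le4\sqrt k\,\gamma_d\le2^{N+2}$ and $\|\lambda_{\le d}\|\le\gamma_d/2$.*

*Proof.* We have $\|\lambda_{>d}\|\le\gamma_d$, so (6) gives $\|\lambda\|\le\gamma_d+3\sqrt k\,\eta Y$. The second inequality of (6) then gives

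$$Y\le1+3\sqrt k\,\gamma_d+21k\eta Y.$$

Since $\sqrt k\,\gamma_d\ge2$ and $k\eta\le1/200$, we obtain $Y\le4\sqrt k\,\gamma_d$. Finally $\|\lambda_{\le d}\|\le3\sqrt k\,\eta Y\le12k\eta\gamma_d\le\gamma_d/2$. ∎

**Lemma 5.** *If $x$ satisfies (5) and $\|Bx\|\le\eta X$, then $\|(s-h)_{\le d}\|>8\eta\sqrt k\,X$.*

*Proof.* Suppose not, and put $\zeta=\eta\sqrt k\,X$. By (5), $\|s_{\ge d}\|\le3\zeta$, so $h_d\le11\zeta$. Since $\|h_{\le d}\|\le2h_d$, we get $\|s\|\le8\zeta+22\zeta+3\zeta=33\zeta$. Using $1\le\sqrt k\,h_d$ and (5) again,

$$X\le\sqrt k\,h_d+3\sqrt k\|s\|+3k\eta X\le113\,k\eta X<X,$$

a contradiction. ∎

### 4.3 Final bounds

In both proofs, a product with the constraint matrix is simulated by one product with $B$ or $B^T$. Suppose the algorithm makes fewer than $kq$ products. (Formally, halt it with output $0$ if it attempts more.) Append one product with the $x$ of its output, and apply Proposition 2. That $x$ then satisfies (5).

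**Proof of Theorem 1(a).** Take $q=\lfloor\log_8\log_{16}R\rfloor\ge1$, so that $R\ge16^N$ and $N\ge8$. Then $2^{N+2}\le R/2$ and

$$\langle\gamma,h\rangle=N2^{N+1}/k\le\eta_0R/2.$$

Let $f$ be the objective of (8) plus the indicator of $\{\|x\|\le R/2\}$, and give the algorithm the problem $(f/2,B/2,0)$. We argue with $(f,B,0)$, for which all tolerances become $2\varepsilon<\eta_0$.

On $\operatorname{dom}f$ we have $X\le R$. The conjugate of $f$ is

$$f^*(a)=\min_{\lambda\in\Lambda}\ \langle\lambda,h\rangle+\tfrac R2\|a-\lambda\|.$$

For a minimizing $\lambda$, it follows that

$$f(x)+f^*(a)\ge\tfrac R2\big(\|a-\lambda\|-\eta_0\big). \tag{9}$$

*The problem is well-posed.* Suppose there is a cut $(z,r')$, with associated $a\in\partial f(x)$. By (1) and (4),

$$f(x)+f^*(a)+R\|r'\|\le\eta_0(X+Y).$$

With (9), this gives $\|a-\lambda\|+\|r'\|\le4\eta_0Y$. By (4) again, $\|a+B^Ty\|\le\|r'\|+\eta_0Y$. Hence $\|B^Ty+\lambda\|\le\eta Y$, and Lemma 4 gives $\|z\|\le R/2+2^{N+2}\le R$. This is impossible for a cut, so Lemma 2 applies.

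*The output fails the test.* Suppose it passes. By (3), some $a$ satisfies

$$\mathrm{FY}(x,a)\le\eta_0XY,\qquad\|a+B^Ty\|\le\eta_0Y,\qquad\|Bx\|\le\eta_0X.$$

Then $\langle a,x\rangle\le2\eta_0XY$, so $f(x)+f^*(a)\le3\eta_0RY$. By (9), $\|a-\lambda\|\le7\eta_0Y$. Hence $\|B^Ty+\lambda\|\le\eta Y$, and Lemma 4 applies. Now

$$\mathrm{FY}(x,a)=\sum_j\big(\gamma_j|s_j-h_j|-\lambda_j(s_j-h_j)\big)+\Big(\tfrac R2\|a-\lambda\|-\langle a-\lambda,x\rangle\Big).$$

Every term is nonnegative, and $\gamma_j-|\lambda_j|\ge\gamma_d/2$ for $j\le d$. Therefore

$$\|(s-h)_{\le d}\|\le2\eta_0XY/\gamma_d\le8\eta\sqrt k\,X,$$

which contradicts Lemma 5. So $kq=\Omega(\varepsilon^{-1}\log\log R)$ products are necessary. ∎

**Proof of Theorem 2(a).** Take the largest $q$ with $4^{N+1}\le k$. Then $q=\Omega(\log\log(1/\varepsilon))$ and $\|h\|,\|\gamma\|\le1$. Write (8) as the linear program

$$\min\ \langle\gamma,p+p'\rangle\quad\text{subject to}\quad Bx=0,\quad s-p+p'=h,\quad p,p'\ge0 .$$

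Its matrix $\hat A$ has norm less than $3$. The algorithm receives the data divided by $3$, so for the data above the tolerance is $\eta_0$. Write $\hat x=(x,p,p')$ and $\hat y=(y,\lambda)$, so that

$$\hat A^T\hat y=(B^Ty+\lambda,\,-\lambda,\,\lambda).$$

*The output is not a dual ray.* A dual ray has $\operatorname{dist}(\hat A^T\hat y,K^*)\le\eta_0\|\hat y\|$. Hence both $\|B^Ty+\lambda\|$ and $\|\lambda\|$ are at most $\eta_0\|\hat y\|$. By (6), $\|\hat y\|\le16k\eta_0\|\hat y\|$, so $\hat y=0$, a contradiction.

*The output is not a primal ray.* A primal ray has $\|\hat A\hat x\|\le\eta_0\|\hat x\|$ and $\gamma_N\|(p,p')\|\le\eta_0\|\hat x\|$. Hence $\|s\|\le2\sqrt k\,\eta_0\|\hat x\|$. By (5), $\|\hat x\|\le10k\eta_0\|\hat x\|$, so $\hat x=0$, a contradiction.

*The output is not a saddle point of a neighbour.* Suppose it is. Then there are $a,a'\le\gamma$, with $a_j=\gamma_j$ whenever $p_j>0$ and $a'_j=\gamma_j$ whenever $p'_j>0$, such that

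$$r_D:=\|(B^Ty+\lambda,\ a-\lambda,\ a'+\lambda)\|\le\eta_0(1+\|\hat y\|),$$

$$r_P:=\|(Bx,\ s-p+p'-h)\|\le\eta_0(1+\|\hat x\|).$$

The projection $\lambda'$ of $\lambda$ onto $\Lambda$ satisfies $\|\lambda-\lambda'\|\le r_D$. Hence $\|\lambda\|\le1+r_D$ and $1+\|\hat y\|\le3Y$. It follows that $\|B^Ty+\lambda'\|\le2r_D\le\eta Y$. Lemma 4 gives $\|\lambda'_{\le d}\|\le\gamma_d/2$ and $Y\le2\sqrt k$, so $2r_D\le\gamma_N/200$.

For $j\le d$, both $a_j$ and $a'_j$ are at most $\gamma_d/2+2r_D<\gamma_j$, so $p_j=p'_j=0$. For every $j$ we have $a_j+a'_j\le2r_D<2\gamma_j$, so $p_jp'_j=0$. Thus

$$\|(p,p')\|=\|p-p'\|\le X+r_P,$$

which yields $1+\|\hat x\|\le3X$ and $r_P\le\eta X$. Now $\|Bx\|\le\eta X$ and $\|(s-h)_{\le d}\|\le\eta X$, contradicting Lemma 5. ∎

## 5 Upper bounds

In this section,

$$k=\lceil15/\varepsilon\rceil,\qquad\delta=\frac1k,\qquad\sigma=\frac1{400k},\qquad J=\lceil\log_2R\rceil,\qquad W=2^J .$$

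If $0\in\partial F(0)$, the origin is a saddle point and we return it. Assume from now on that this is not so.

For $w>0$, the *$w$-coordinates* of a point and of a residual are $\tilde z=(wx,y/w)$ and $\tilde r=(r_x/w,wr_y)$. In these coordinates the problem has data $(f(\cdot/w),A,wb)$, and $\langle\tilde r,\tilde z\rangle=\langle r,z\rangle$.

### 5.1 Searching for the weight

A *probe at $w$* runs $160/\sigma$ steps of Lemma 1 in $w$-coordinates, with $u=0$ and $z_{j+1}=\mathrm{Prox}_{F/2}(v_j)$. Then $g_j\in\partial F(z_j)$, so we may take $\nu=0$. By (2), the probe returns $r\in T(z)$ with

$$\langle r,z\rangle\le0,\qquad\|\tilde r\|\le\tfrac\sigma{40}\|\tilde z\|. \tag{10}$$

In particular $z\ne0$. Call the probe *dual-heavy* if $\|\tilde x\|<\|\tilde y\|/16$, *primal-heavy* if $\|\tilde y\|<\|\tilde x\|/16$, and *balanced* otherwise.

**Lemma 6.** *A dual-heavy probe at $W$, or a primal-heavy probe at $1/W$, yields a backward $\varepsilon$-solution or an $(\varepsilon,R)$-cut.*

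*Proof.* In the first case, (10) gives

$$\|x\|\le\|y\|/W^2,\qquad\|r_x\|\le\delta\|y\|,\qquad\|r_y\|\le\delta\|y\|/W^2.$$

If $\|y\|\le W^2$, apply Lemma 3 with $\rho=r$. Otherwise take $\Delta A=-yr_x^T/\|y\|^2$, $\Delta b=-\delta y/\|y\|$ and $\Delta c=0$. The new residual satisfies

$$r'_x=0,\qquad\|r'\|\le3\delta\|y\|/W^2,\qquad\langle r',z\rangle\le-\delta\|y\|.$$

Since $W^2>3R$, this is a cut. The second case is symmetric, with $\Delta A=r_yx^T/\|x\|^2$, $\Delta c=-\delta x/\|x\|$ and $\Delta b=0$. ∎

**Lemma 7.** *After $O(\log J)$ probes, either Lemma 6 applies or we obtain a weight $w$ with the following property. There are one or two probe outputs $(z^i,r^i)$ and numbers $\alpha_i>0$ such that, in $w$-coordinates, $u=\sum_i\alpha_i\tilde z^i$ and $r^u=\sum_i\alpha_i\tilde r^i$ satisfy*

$$\|u_x\|\ge2,\qquad\|u_y\|\ge2,\qquad\|u\|\le40,\qquad\|r^u\|\le\sigma. \tag{11}$$

*Proof.* If any probe is balanced, take $u=2\tilde z/\min(\|\tilde x\|,\|\tilde y\|)$.

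Start by probing $1/W$ and $W$. The only remaining case is that the first is dual-heavy and the second primal-heavy. Bisection on the integer $\log_2w$ then finds a balanced probe, or a dual-heavy probe $z^1$ at some $w$ together with a primal-heavy probe $z^2$ at $2w$. In the latter case, in $w$-coordinates,

$$\|\tilde x^1\|\le\tfrac1{16}\|\tilde y^1\|,\quad\|\tilde r^1\|\le\tfrac{2\sigma}{40}\|\tilde y^1\|,\qquad\|\tilde y^2\|\le\tfrac14\|\tilde x^2\|,\quad\|\tilde r^2\|\le\tfrac{5\sigma}{40}\|\tilde x^2\|.$$

Take $u=3\tilde z^1/\|\tilde y^1\|+3\tilde z^2/\|\tilde x^2\|$. ∎

### 5.2 Closing the duality gap

Lemma 3 also requires control of the gap (1). We obtain it by leaving the scale of each iterate free. A scalar equation of the same kind appears in [16].

Work in the $w$-coordinates of Lemma 7, and put

$$\alpha=\sum_i\alpha_i,\qquad\bar t=\max(R,1/\alpha),\qquad\nu=\frac{\sigma}{2k^2R}.$$

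Run $k$ steps of Lemma 1 from the anchor $u$, with

$$z_{j+1}=\frac1{t_{j+1}}\mathrm{Prox}_{F/2}(t_{j+1}v_j),\qquad g_{j+1}=2(v_j-z_{j+1}).$$

Then $t_jg_j\in\partial F(t_jz_j)$ and $t_jr_j\in T(t_jz_j)$. Write $\Gamma_j=\langle g_j,z_j\rangle=\langle r_j,z_j\rangle$, and choose $t_j\in(0,\bar t\,]$ such that

$$\Gamma_j\le0,\qquad\text{and}\qquad t_j=\bar t\ \text{ or }\ \Gamma_j\ge-\nu. \tag{12}$$

Such a choice exists. Indeed, $\Gamma_j$ is continuous in $t_j$, and it tends to $-\infty$ as $t_j\to0$ because $\mathrm{Prox}_{F/2}(0)\ne0$. If $\bar t$ is not admissible, a finite bisection finds an admissible value. It evaluates only the proximal operator and makes no product.

**Lemma 8.** *We have $\|z_k-u\|\le1$ and $\|r_k\|\le\delta$.*

*Proof.* Monotonicity of $\partial F$ gives

$$\langle g_j-g_i,z_j-z_i\rangle\ge(1-t_j/t_i)\Gamma_j+(1-t_i/t_j)\Gamma_i .$$

The right-hand side vanishes if $t_i=t_j$. If $t_j<t_i$, then by (12) its first term is at least $-\nu$ and its second is nonnegative. The remaining case is symmetric. Hence Lemma 1 applies.

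Next apply monotonicity of $T$ to $(t_jz_j,t_jr_j)$ and each $(\tilde z^i,\tilde r^i)$. Using $\langle r^i,z^i\rangle\le0$ and summing with weights $\alpha_i/t_j$, we get

$$\langle r_j,u\rangle+\langle r^u,z_j\rangle\le\alpha t_j\Gamma_j .$$

By (11), (12) and $\alpha\bar t\ge1$,

$$\langle r_j,z_j-u\rangle\ge(1-\alpha t_j)\Gamma_j-\sigma\|z_j\|\ge-\nu-\sigma\|z_j\|.$$

Let $D=\max_{j\le k}\|z_j-u\|$. The first inequality of (2) gives $j\|r_j\|^2\le4\sigma(41+D)$, and so $j\|r_j\|\le\sqrt{41+D}/10$ for $j\le k$. The second gives $D\le0.15\sqrt{41+D}$. Hence $D\le1$ and $k\|r_k\|\le1$. ∎

### 5.3 Final bounds

**Proof of Theorem 1(b).** The search and the last run use $O(k\log J)=O(\varepsilon^{-1}\log\log R)$ products. Suppose Lemma 6 did not apply. Put $t=t_k$, and let $(z,r)$ be the pair $(tz_k,tr_k)$ written in the original coordinates.

By (11) and Lemma 8, both blocks of $z_k$ have norm at least $1$. Hence $r\in T(z)$ satisfies

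$$\|r_x\|\le\delta\|y\|,\qquad\|r_y\|\le\delta\|x\|,\qquad\|x\|\|y\|\ge t^2,\qquad\langle r,z\rangle=t^2\Gamma_k\le0 .$$

If $t<R$, then (12) gives $|\langle r,z\rangle|\le\nu t^2\le\delta(\|x\|+\|y\|)$. By Lemma 3, $z$ is a backward $5\delta$-solution.

If $t\ge R$, then $\|z\|>R$. Put $\lambda=-\langle r,z\rangle/\|z\|^2\ge0$ and $\rho=r+\lambda z$, so that $\langle\rho,z\rangle=0$. Since $|\langle r,z\rangle|\le2\delta\|x\|\|y\|$, we have $\|\rho_x\|\le3\delta\|y\|$ and $\|\rho_y\|\le3\delta\|x\|$. Lemma 3 gives a $15\delta$-neighbour with $-\lambda z\in T'(z)$, and $15\delta\le\varepsilon$. This is a backward solution if $\lambda=0$ and a cut otherwise. ∎

**Proof of Theorem 2(b).** Apply Theorem 1(b) with tolerance $\theta=\varepsilon/2$ and $R=30/\theta^2$. It remains to turn a cut for $(A',b',c')$ into a ray.

In a cut, $x\in K$ and $r'=(c'-\mu+A'^Ty,\ b'-A'x)$ for some $\mu\in K^*$ orthogonal to $x$. Thus

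$$\langle c',x\rangle+\langle b',y\rangle=\langle r',z\rangle<-R\|r'\|.$$

Since $\|b'\|,\|c'\|\le2$, we get $\|r'\|\le3\|z\|/R$. As $\|z\|>R$, both $\|A'x\|$ and $\|A'^Ty-\mu\|$ are at most $5\|z\|/R$.

The numbers $\langle c',x\rangle-\theta\|x\|$ and $\langle b',y\rangle-\theta\|y\|$ have sum less than $-\theta\|z\|$. So one of them is less than $-\theta\|z\|/2$.

If it is the first, then $\|x\|\ge\theta\|z\|/6$, and hence $\|A'x\|\le\theta\|x\|$. The vector $x$ is then a primal ray for the data

$$A'-\frac{A'xx^T}{\|x\|^2},\qquad c'-\frac{\theta x}{\|x\|}.$$

If it is the second, then in the same way $y$ is a dual ray for

$$A'-\frac{y(A'^Ty-\mu)^T}{\|y\|^2},\qquad b'-\frac{\theta y}{\|y\|}.$$

In both cases the total perturbation is at most $2\theta=\varepsilon$. ∎

## 6 Conclusion and perspectives

We have determined, up to absolute constants, the deterministic matrix-vector complexity of stopping with a relative criterion.

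- The relative smoothed gap, the relative KKT error and the backward error have the same worst-case cost.
- The rate $O(1/\varepsilon)$ is unattainable, even for linear programs.
- Given the weight at which the search ends, Section 5 needs only $O(1/\varepsilon)$ products. Without it, no deterministic tuning rule beats bisection by more than a constant factor in the worst case.

These criteria do not certify the optimality gap of the original problem, which still needs information on its sensitivity. We have not optimized the constants, and we make no claim about practical speed.

Two questions remain open.

- Does randomization remove the factor $\log\log$? Our matrix depends on the queries, so the proof does not cover randomized algorithms.
- What is the cost when each block of constraints has its own relative tolerance, as is natural in distributed optimization?

## Appendix A. Proof of Lemma 1

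Put $d_j=z_j-u$, $\theta=j/(j+1)$ and $\hat g=2(\bar z_j-z_{j+1})$. The definitions give

$$\tfrac{j+1}2\hat g=jd_j-(j+1)d_{j+1},\qquad r_{j+1}-\hat g=-\tfrac12M(\hat g-\theta r_j). \tag{13}$$

In particular $\|r_{j+1}-\hat g\|\le\|\hat g-\theta r_j\|$, that is,

$$\|r_{j+1}\|^2-\theta^2\|r_j\|^2\le2\langle\hat g,r_{j+1}-\theta r_j\rangle.$$

Let $\Psi_j=\frac{j^2}4\|r_j\|^2+j\langle r_j,d_j\rangle$. Multiplying the last inequality by $(j+1)^2/4$ and using (13), we obtain

$$\Psi_{j+1}-\Psi_j\le-j(j+1)\langle z_{j+1}-z_j,r_{j+1}-r_j\rangle\le j(j+1)\nu .$$

The last step uses the skew-symmetry of $M$. Since $\Psi_0=0$, we get $\Psi_j\le\nu j^3/3$, which is the first claim.

The second identity of (13) also gives $\|\hat g\|\le2\|r_{j+1}\|+\theta\|r_j\|$. Hence

$$(j+1)\|d_{j+1}\|\le j\|d_j\|+(j+1)\|r_{j+1}\|+\tfrac j2\|r_j\|.$$

Summing proves the second claim. ∎

## Appendix B. Proof of Lemma 3

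By (4), we need $\Delta c+\Delta A^Ty=-\rho_x$ and $\Delta b-\Delta Ax=-\rho_y$.

If $\|x\|\le1$, take

$$\Delta A=-\frac{y\rho_x^T}{\|y\|Y},\qquad\Delta c=-\frac{\rho_x}Y,\qquad\Delta b=\Delta Ax-\rho_y,$$

with $\Delta A=0$ when $y=0$. Their norms are at most $\delta$, $\delta$ and $3\delta$. The case $\|y\|\le1$ is symmetric.

Otherwise put $\lambda=\langle\rho,z\rangle/(\|x\|+\|y\|)$, so that $|\lambda|\le\delta$. Take $\Delta c=-\lambda x/\|x\|$ and $\Delta b=-\lambda y/\|y\|$. The vector $\rho'=\rho+(\Delta c,\Delta b)$ satisfies

$$\langle\rho',z\rangle=0,\qquad\|\rho'_x\|\le3\delta\|y\|,\qquad\|\rho'_y\|\le3\delta\|x\|.$$

Set

$$\Delta A=-\frac{y\rho_x'^T}{\|y\|^2}+\Big(\mathrm{Id}-\frac{yy^T}{\|y\|^2}\Big)\frac{\rho'_yx^T}{\|x\|^2}.$$

Then $\Delta A^Ty=-\rho'_x$ and $\Delta Ax=\rho'_y$. The two terms have orthogonal ranges, so $\|\Delta A\|\le\sqrt{18}\,\delta\le5\delta$. ∎
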